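# WHO MUST SEE WHOM AND WHO MUST KNOW WHAT: EXACT CONDITIONS FOR LEARNING STRONGLY MONOTONE MULTI-TEAM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines what information competing teams need in order to learn a Nash equilibrium when they exchange no messages and receive no payoff feedback. Each team sees the strategies of some teams and knows the gradients of some teams. We give a polynomial-time test that decides whether all strongly monotone games with Lipschitz gradients can then be learned under vanishing observation errors. If the test is passed, a gradient algorithm succeeds. Otherwise no deterministic algorithm does, whatever its memory, even for quadratic games. We also study multi-team diffusion learning in which each missing link is replaced by an unbiased model of the unseen team. Under standard smoothness and noise conditions, it has stable first-, second-, and fourth-order error moments in all these games exactly when the inter-team graph is hierarchical. For undirected graphs, this means that no four teams induce a path.

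***Index Terms*—** Multi-network game, diffusion learning, information structure, Nash equilibrium, cograph

## 1. INTRODUCTION

Diffusion learning was developed for two competing teams in [2] and extended to $T\ge2$ teams by Perng, Shashkov, Cai, and Sayed [1]. Their m-ATC-ITC algorithm gives every team two sources of information about every opponent: a link that reveals the opponent's strategy, and local knowledge of its gradient. With many teams this is a heavy requirement. A firm may watch some rivals and have models of others, and it cannot count on one rival to report on another. We ask which combinations of seeing and knowing are enough.

Existing methods for incomplete graphs supply the missing information in other ways. Agents relay estimates of third parties in [3], [4], [5], and they measure realized costs in [6]. The inference step itself has been analyzed for two teams [2], [7], where the obstruction found here cannot occur.

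The closest earlier ideas come from two other areas. Hart and Mas-Colell [8], [9] proved impossibility results for players who see everybody and know only their own payoffs, in games that need not be monotone. We borrow their device of comparing games that a player cannot tell apart. Our false equilibria are a variant of self-confirming and peer-confirming equilibria [10], [11]. In numerical analysis, solving for the unseen variables and keeping only one's own block is the restricted additive Schwarz method [12], whose convergence is known for M-matrices [13]. To our knowledge, the information patterns that work for all strongly monotone problems have not been characterized in either area.

The contributions, all for strongly monotone games with Lipschitz gradients, are as follows. (1) We characterize the patterns of seeing and knowing under which some algorithm learns every such game (Theorem 1). (2) We characterize the inter-team graphs on which m-ATC-ITC, with unbiased models of unseen teams, keeps the moment bounds of [1] (Theorem 2). The positive part needs neither the complete graph nor the diagonal dominance assumed there. (3) When each opponent is seen or known but not both, the two criteria coincide, so diffusion succeeds whenever any algorithm does (Corollary 1). One consequence is that adding a link can make a convergent network diverge.

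## 2. NETWORK MODEL AND ALGORITHMS

This section describes the information available to the teams, the test, and two algorithms.

### 2.1. Game Formulation

Team $t\in[T]$ chooses $x^{(t)}\in\mathbb R^{M_t}$ to minimize $J^{(t)}(x)$, where $x=\mathrm{col}\{x^{(t)}\}\in\mathbb R^M$. We write

$$F^{(t)}=\nabla_tJ^{(t)},\qquad F=\mathrm{col}\{F^{(t)}\}_{t\in[T]}.\tag{1}$$

Under Assumption 1 below, the unique Nash equilibrium $x^\star$ is the zero of $F$.

An *information structure* assigns to team $t$ two sets $\mathcal V_t,\mathcal K_t\subseteq[T]$, both containing $t$. The team *sees* each $\tau\in\mathcal V_t$: after every iteration, it observes the strategy that $\tau$ played. It *knows* each $\tau\in\mathcal K_t$: it has access to the map $F^{(\tau)}$. The structure, the dimensions, and the constants of Assumption 1 are public. No other information is available.

The *inter-team graph* has an arrow $t\to\tau$ when $t$ sees $\tau\ne t$. By a *component* we mean a strongly connected component. A set $Y$ of teams is *closed* if $\mathcal V_t\subseteq Y$ for all $t\in Y$.

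A *rule* for team $t$ is any deterministic map from its known gradients and past observations to its next strategy $y_i^{(t)}$. A rule is *regular* if it has the form

$$y_i^{(t)}=\alpha_i(s_i),\qquad s_{i+1}=\phi_i(s_i,\text{observations at iteration }i),$$

where the state $s_i$ is finite-dimensional, and $\alpha_i,\phi_i$ are continuous maps that are periodic in $i$. These maps may depend on the known gradients in any way.

**Definition 1** (Self-confirming profile)**.** *A profile $u\in\mathbb R^M$ is self-confirming on a closed set $Y$ if every $t\in Y$ has a vector $x_t\in\mathbb R^M$, called its picture, such that*

$$x_t^{(\tau)}=u^{(\tau)}\quad(\tau\in\mathcal V_t),\qquad F^{(\tau)}(x_t)=0\quad(\tau\in\mathcal K_t).\tag{2}$$

Thus nothing that team $t$ sees or knows contradicts the belief that $x_t$ is the equilibrium and is being played.

### 2.2. The merging test

**Definition 2** (Merging test)**.** *Given $Z\subseteq[T]$, add a fictitious member $\star$ with $\mathcal V_\star=[T]\setminus Z$ and $\mathcal K_\star=[T]$. Partition $Z\cup\{\star\}$ into singletons. For a cluster $a$, let $\mathcal V_a$ and $\mathcal K_a$ be the unions of its members' sets. As long as possible, merge two clusters $a,b$ that satisfy*

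$$(\mathcal V_a\cap\mathcal V_b)\cup(\mathcal K_a\cap\mathcal K_b)=[T].\tag{3}$$

*The set $Z$ passes if the final cluster of $\star$ sees every team.*

Condition (3) persists when clusters grow. By induction, every cluster of one run lies inside a final cluster of any other run. The outcome is therefore independent of the order of the merges, and it is computable in polynomial time.

The idea behind (3) is that $x_a-x_b$ vanishes on blocks that both clusters see, while $F(x_a)-F(x_b)$ vanishes on blocks that both know. Strong monotonicity then forces $x_a=x_b$. The member $\star$ stands for the true equilibrium.

### 2.3. The residual diffusion algorithm

Suppose every component passes, and treat each team as one decision maker. For a component $Z$, let $R\cup\{\star\}$ be the final cluster of $\star$. List the merges $(a_j,b_j)$ that built it in order, labeled so that $\star\notin b_j$.

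Every $t\in Z$ stores a baseline strategy $u^{(t)}$. Every $t\in R$ also stores a picture $z_t\in\mathbb R^M$, whose *residuals* are

$$v_t^{(\tau)}=z_t^{(\tau)}-u^{(\tau)}\quad(\tau\in\mathcal V_t),\qquad f_t^{(\tau)}=F^{(\tau)}(z_t)\quad(\tau\in\mathcal K_t).$$

The residuals of $\star$ are set to zero. For each $j$ and $\tau$, use (3) to fix $s\in a_j$ and $t\in b_j$ that both see $\tau$ or both know $\tau$. In these two cases put, respectively,

$$\Delta_j^{(\tau)}=\frac{L^2}{2\nu}\big(v_t^{(\tau)}-v_s^{(\tau)}\big)\qquad\text{or}\qquad\Delta_j^{(\tau)}=f_t^{(\tau)}-f_s^{(\tau)},$$

with $\nu,L$ from Assumption 1. Since $Z$ passes, each $t\in Z$ is seen by some $o(t)\in R$. The simultaneous updates are

$$z_t\leftarrow z_t-\mu\sum_{j:\,t\in b_j}\Delta_j,\qquad u^{(t)}\leftarrow u^{(t)}+\mu\,v_{o(t)}^{(t)}.\tag{4}$$

One update takes a frame of iterations, of the same fixed length in all components. In the first iteration, all teams play their baselines and the observers record them. In the remaining iterations, each entry of each residual, multiplied by $\mu$, is passed through $Z$ on a fixed schedule. A team transmits a number by adding it to the first coordinate of its baseline, and its observers subtract the recorded baseline. Strong connectivity ensures that every number reaches all of $Z$.

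In each frame, every buffer is written before it is read. These rules are regular. Signaling through actions is a familiar device. What matters here is that only residuals are sent, and they vanish at equilibrium.

### 2.4. The m-ATC-ITC algorithm with missing links

The second algorithm uses no signaling. Team $t$ is now a network of agents $\mathcal N^{(t)}$. Agent $k\in\mathcal N^{(t)}$ holds $\boldsymbol x_{k,i}\in\mathbb R^M$ and local gradient models $g_k^{(\tau)}$. For every $\tau$ it computes

$$\boldsymbol\psi_{k,i}^{(\tau)}=\boldsymbol x_{k,i-1}^{(\tau)}-\mu\,\widehat{\boldsymbol g}_k^{(\tau)}(\boldsymbol x_{k,i-1}),\tag{5a}$$

$$\boldsymbol x_{k,i}^{(\tau)}=\begin{cases}\displaystyle\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}^{(t)}\boldsymbol\psi_{\ell,i}^{(\tau)},&\tau=t\text{ or }\tau\notin\mathcal V_t,\\[3mm]\displaystyle\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}^{(tt)}\boldsymbol\psi_{\ell,i}^{(\tau)}+\sum_{\ell\in\mathcal N^{(\tau)}}c_{\ell k}^{(\tau t)}\boldsymbol x_{\ell,i}^{(\tau)},&\text{otherwise},\end{cases}\tag{5b}$$

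where the hat denotes a stochastic sample. On the complete graph this is the algorithm of [1]. Where a link is missing, the team simulates the unseen opponent. Step-sizes $\mu d_\tau$ with fixed $d_\tau>0$ reduce to (5) by scaling block $\tau$ by $d_\tau^{-1/2}$.

**Definition 3** (Hierarchical graph)**.** *A set of teams is a module if all its members see the same teams outside the set. The inter-team graph is hierarchical if the singletons can be merged into $[T]$, two clusters at a time, so that every cluster formed is a module.*

## 3. THEORETICAL ANALYSIS

We first prove two stability lemmas and construct false equilibria. The two characterizations then follow.

### 3.1. Assumptions of the game

**Assumption 1** (Game)**.** *The map $F$ is $L$-Lipschitz, and $\langle x-x',F(x)-F(x')\rangle\ge\nu\|x-x'\|^2$ for all $x,x'$, where $\nu>0$.*

From now on, "game" means a game satisfying Assumption 1. The next assumption is used only for stochastic results.

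**Assumption 2** (Smoothness and noise)**.** *For some matrix $H$ and constant $\kappa$, we have $\|F(x)-H(x-x^\star)\|\le\kappa\|x-x^\star\|^2$. Given the past, the error of a gradient sample taken at $x$ has mean zero and fourth moment at most $\beta^4\|x\|^4+\sigma^4$.*

**Assumption 3** (Networks and local knowledge in (5))**.** *Each $A^{(t)}=[a_{\ell k}^{(t)}]$ is left-stochastic and primitive, with Perron vector $p^{(t)}$ summing to one. For $\tau\in\mathcal V_t\setminus\{t\}$, the matrix $[C^{(tt)};C^{(\tau t)}]$ is left-stochastic, $C^{(tt)}$ is irreducible, and $C^{(\tau t)}\ne0$. All $g_k^{(\tau)}$ are Lipschitz, and*

$$\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}g_k^{(\tau)}=F^{(\tau)}\qquad\text{if }\tau=t\text{ or }\tau\notin\mathcal V_t.\tag{6}$$

Models of unseen teams must thus be correct on average. Models of seen opponents are arbitrary and may be zero.

### 3.2. Main results

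An error process $\widetilde{\boldsymbol X}_i$ is *moment-stable* if, for small enough $\mu$ and every deterministic initial state,

$$\limsup_{i\to\infty}\|\mathbb E\widetilde{\boldsymbol X}_i\|=O(\mu),\quad\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol X}_i\|^2=O(\mu),\quad\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol X}_i\|^4=O(\mu^2).\tag{7}$$

Below, $c,C$ denote positive constants independent of $\mu$ and $i$. A Lipschitz map $\Psi$ of a finite-dimensional space into itself, with $\Psi(0)=0$, is *dissipative* if $\langle e,\Psi(e)\rangle\ge c\|e\|^2$ in some inner product. Expanding the square in that inner product gives, for small $\mu$,

$$\|e-\mu\Psi(e)\|\le(1-c\mu/2)\|e\|.\tag{8}$$

**Lemma 1** (Triangular systems)**.** *Let $\Psi$ be Lipschitz with $\Psi(0)=0$. Let $D_1,\dots,D_m$ be linear maps into Euclidean spaces with trivial common kernel, and put $\rho_j=\sum_{l<j}\|D_le\|$. Then $\Psi$ is dissipative if, for all $e$ and $j$,*

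$$\langle D_je,D_j\Psi(e)\rangle\ge c\|D_je\|^2-C\rho_j\|D_je\|.\tag{9}$$

*Proof.* The right side of (9) is at least $\frac c2\|D_je\|^2-C'\sum_{l<j}\|D_le\|^2$, where $C'=mC^2/(2c)$. Use the inner product $\sum_j\epsilon^j\langle D_je,D_je'\rangle$ with $0<\epsilon\le\min\{1/2,c/(8C')\}$. Since $\sum_{j>l}\epsilon^j\le2\epsilon^{l+1}$, the product of $e$ and $\Psi(e)$ is at least $\frac c4\sum_j\epsilon^j\|D_je\|^2$. □

The next lemma adapts the moment argument of [14].

**Lemma 2** (Error moments)**.** *Let $\Psi$ be dissipative, with $\Psi(e)=\Psi'e+O(\|e\|^2)$ for a linear map $\Psi'$. Let $B$ have spectral radius below one, and suppose*

$$\boldsymbol e_i=\boldsymbol e_{i-1}-\mu\Psi(\boldsymbol e_{i-1})+\mu\boldsymbol r_{i-1}+\mu\boldsymbol n_i,\qquad\boldsymbol w_i=B\boldsymbol w_{i-1}+\mu\boldsymbol m_i.\tag{10}$$

*Assume $\boldsymbol r_{i-1}$ is determined by the past and $\|\boldsymbol r_{i-1}\|\le C\|\boldsymbol w_{i-1}\|$. Given the past, assume that $\boldsymbol n_i$ has mean zero and that $\boldsymbol n_i,\boldsymbol m_i$ have fourth moments at most $C(1+\|\boldsymbol e_{i-1}\|^4+\|\boldsymbol w_{i-1}\|^4)$. Then $(\boldsymbol e_i,\boldsymbol w_i)$ is moment-stable.*

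*Proof.* Measure $\boldsymbol e$ in the norm of (8), and $\boldsymbol w$ in a norm with $\|B\|\le\lambda<1$. Put $\boldsymbol q=\boldsymbol e_i-\mu\boldsymbol n_i$. Convexity of the fourth power gives

$$\|\boldsymbol q\|^4\le(1-c\mu)\|\boldsymbol e_{i-1}\|^4+C\mu\|\boldsymbol w_{i-1}\|^4,\qquad\|\boldsymbol w_i\|^4\le\lambda\|\boldsymbol w_{i-1}\|^4+C\mu^4\|\boldsymbol m_i\|^4.\tag{11}$$

Apply the inequality

$$\|q+v\|^4\le\|q\|^4+4\|q\|^2\langle q,v\rangle+8\|q\|^2\|v\|^2+3\|v\|^4$$

with $v=\mu\boldsymbol n_i$. The second term on the right has mean zero. For small $\mu$, the quantity $h_i=\mathbb E(\|\boldsymbol e_i\|^4+\|\boldsymbol w_i\|^4)$ therefore satisfies

$$h_i\le(1-c\mu)h_{i-1}+C\mu^2\big(h_{i-1}^{1/2}+h_{i-1}\big)+C\mu^4\le(1-c\mu/2)h_{i-1}+C'\mu^3,$$

where the last step is Young's inequality. This proves the fourth-moment bound, and Jensen's inequality gives the second-moment bound.

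Now (11) yields $\limsup\mathbb E\|\boldsymbol w_i\|=O(\mu)$. Hence, for large $i$,

$$\mathbb E\boldsymbol e_i=(I-\mu\Psi')\mathbb E\boldsymbol e_{i-1}+O(\mu^2).$$

Scaling $e$ to zero in (8) shows that $\|I-\mu\Psi'\|\le1-c\mu/2$. The first-moment bound follows. □

**Lemma 3** (False equilibria)**.** *If $Z$ fails the test, there are a quadratic game, a profile $u\ne x^\star$ that agrees with $x^\star$ outside $Z$, and pictures satisfying (2) for all $t\in Z$. The same holds for some game, not necessarily quadratic, with scalar strategies.*

*Proof.* We take $u=0$ and work with the final clusters, writing $\star$ also for the cluster that contains it. Call a cluster $a$ *covering* if $\mathcal V_a\cup\mathcal K_a=[T]$. The cluster $\star$ is covering. Only covering clusters can merge, so all others are single teams.

*Step 1: pictures of the covering clusters.* Give team $\tau$ one spare coordinate, and one coordinate with unit vector $e_{b,\tau}$ for each covering $b$ that does not see $\tau$. Set

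$$x_b=\sum_{\tau\notin\mathcal V_b}e_{b,\tau}.$$

Two distinct covering clusters violate (3) at some $\tau$. One of them, say $b$, does not see $\tau$. It then knows $\tau$, so the other cluster $a$ does not know $\tau$. Starting from $f_a=0$ for all $a$, make one such choice for each unordered pair and add $-e_{b,\tau}$ to $f_a$.

By construction, $x_a$ vanishes on the blocks in $\mathcal V_a$, and $f_a$ vanishes on those in $\mathcal K_a$. In particular $f_\star=0$. Moreover, $\langle x_a,f_a\rangle=0$, and $\langle x_a,f_b\rangle+\langle x_b,f_a\rangle=-1$ for $a\ne b$. Whenever $\sum_a\theta_a=0$, it follows that

$$\Big\langle\sum_a\theta_ax_a,\sum_a\theta_af_a\Big\rangle=-\sum_{a<b}\theta_a\theta_b=\frac12\sum_a\theta_a^2.\tag{12}$$

Let $W$ be the space of these zero-sum combinations of the $x_a$. By (12), the map $H_0:\sum\theta_ax_a\mapsto\sum\theta_af_a$ is well defined on $W$, and $\langle w,H_0w\rangle>0$ for $w\ne0$.

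*Step 2: extension to a game.* An affine map is the gradient map of quadratic costs if its diagonal blocks are symmetric. We extend $H_0$ with this property.

Let $W_\tau$ consist of the vectors of $W$ supported on block $\tau$. For such a vector, $\theta_b=0$ unless $b$ sees all teams other than $\tau$. Among these clusters, at most one sees $\tau$ and at most one knows $\tau$, since otherwise two would merge. Thus $\dim W_\tau\le1$.

A symmetric matrix can send a given nonzero vector to any vector. We may therefore choose a symmetric $H_{\tau\tau}$ with $H_{\tau\tau}w^{(\tau)}=(H_0w)^{(\tau)}$ on $W_\tau$. The linear map $w\mapsto(H_0w)^{(\tau)}-H_{\tau\tau}w^{(\tau)}$ on $W$ vanishes on $W_\tau$, so it depends only on the blocks other than $\tau$. Any linear extension of it supplies the rest of block row $\tau$. This gives a matrix $H$ that agrees with $H_0$ on $W$.

Add to $H$ a large multiple of the orthogonal projector onto $W^\perp$. This preserves its action on $W$ and the symmetry of its diagonal blocks. It also makes $H+H^{\mathsf T}$ positive definite, by (12) and a Schur complement.

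Put $F(x)=H(x-x_\star)$. Then $F(x_a)=f_a$, so $x_a$ satisfies (2) for each team in $a$. The equilibrium $x_\star$ vanishes exactly on the blocks seen by the cluster $\star$. These include all blocks outside $Z$ but not all blocks in $Z$.

*Step 3: the remaining teams.* For each non-covering team $t\in Z$, choose $\tau_t\notin\mathcal V_t\cup\mathcal K_t$. Give team $\tau_t$ a new coordinate $\xi_t$, with gradient entry $\lambda\xi_t$. For every $\tau\in\mathcal K_t$, subtract $\xi_tF^{(\tau)}(0)$ from the old entries of $F^{(\tau)}$.

These couplings lie in off-diagonal blocks, and the enlarged map is strongly monotone for large $\lambda$. The equilibrium and the earlier pictures keep their properties when extended by $\xi=0$. The vector with $\xi_t=1$ and all other coordinates zero satisfies (2) for team $t$.

*Scalar strategies.* Assign distinct numbers $n_a\ge2$ to all final clusters, and set

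$$(x_a^{(\tau)},f_a^{(\tau)})=\begin{cases}(0,-1),&a\text{ only sees }\tau,\\(0,0),&a\text{ sees and knows }\tau,\\(1,0),&a\text{ only knows }\tau,\\(n_a,n_a),&\text{otherwise}.\end{cases}$$

For $a\ne b$, each product $(x_a^{(\tau)}-x_b^{(\tau)})(f_a^{(\tau)}-f_b^{(\tau)})$ is nonnegative, and it is positive where (3) fails. Hence $x_a\mapsto x_a-\epsilon f_a$ is a strict contraction on this finite set for small $\epsilon>0$. Kirszbraun's theorem [15] extends it to a map $G$ of $\mathbb R^T$ with the same Lipschitz constant. Then $F=(\mathrm{id}-G)/\epsilon$ satisfies Assumption 1 and $F(x_a)=f_a$. Integrating $F^{(t)}$ in $x^{(t)}$ gives the costs, and we conclude as in Step 2. □

**Theorem 1** (Learnable information structures)**.** *For any information structure, the following are equivalent, where games range over Assumption 1:*

1. *Every component passes the merging test.*
2. *There are rules under which play converges to $x^\star$ in every game, for all additive observation errors that tend to zero.*
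3. *There are regular rules under which, with exact observations, the states stay bounded and play converges to $x^\star$ in every game and from every initial state.*
4. *In every game, a profile that is self-confirming on a closed set agrees with $x^\star$ on that set.*

*When they hold, residual diffusion with small $\mu$ achieves 2 and 3, and converges geometrically under exact observations. With exact observations and stochastic gradients obeying Assumption 2, the error of its play is moment-stable. When 1 fails, statements 2–4 already fail for quadratic games, and also for games with scalar strategies.*

*Proof.* *1 implies 2 and 3.* Let $e$ collect $u-x^\star$ and all $z_t-x^\star$, and write (4) as $e\leftarrow e-\mu\Psi(e)$. Put $z_\star=x^\star$. Order the components so that each sees only itself and earlier ones.

We list the maps of Lemma 1 component by component. First come the differences $z_{t_j}-z_{s_j}$ in merge order, for fixed representatives $s_j\in a_j$ and $t_j\in b_j$. Then come the errors $u^{(t)}-x^{(t),\star}$ for $t\in Z$.

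The pairs $(s_j,t_j)$ form a spanning tree of $R\cup\{\star\}$, so the common kernel is trivial. Each cluster is spanned by the pairs used to build it. Thus, if $\rho$ is the sum of the norms of all earlier entries in the list, two pictures in an earlier cluster differ by at most $\rho$.

Consider $d=z_{t_j}-z_{s_j}$. Let $S$ be the set of blocks in which $\Delta_j$ uses the residuals $v$. For two actual teams $s,t$, the baseline cancels in $v_t^{(\tau)}-v_s^{(\tau)}$. If $s=\star$, then $\tau$ lies in an earlier component, so $u^{(\tau)}=z_\star^{(\tau)}+O(\rho)$. Therefore

$$\Delta_j^{(\tau)}=O(\rho)+\begin{cases}\frac{L^2}{2\nu}d^{(\tau)},&\tau\in S,\\F^{(\tau)}(z_{t_j})-F^{(\tau)}(z_{s_j}),&\tau\notin S.\end{cases}$$

The same formula shows that $\Delta_l=O(\rho)$ for $l<j$. For $l>j$, the representatives $s_j,t_j$ are both inside or both outside $b_l$, so $\Delta_l$ does not change $d$. Hence $D_j\Psi(e)=\Delta_j+O(\rho)$. Writing $d_S$ for the restriction of $d$ to $S$,

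$$\begin{aligned}\langle d,D_j\Psi(e)\rangle&\ge\frac{L^2}{2\nu}\|d_S\|^2+\nu\|d\|^2-L\|d_S\|\|d\|-C\rho\|d\|\\&\ge\frac\nu2\|d\|^2-C\rho\|d\|.\end{aligned}$$

For $d=u^{(t)}-x^{(t),\star}$, the corresponding part of $\Psi(e)$ is $u^{(t)}-z_{o(t)}^{(t)}=d+O(\rho)$. So (9) holds throughout, and $\Psi$ is dissipative.

By (8), $e$ tends to zero geometrically. So do the residuals and the error of play. Observation errors of size at most $\eta$ during a frame change the update and the play by $O(\eta)$, so convergence persists when they tend to zero. With stochastic gradients, Lemma 2 applies frame by frame with $\boldsymbol w=0$. Play differs from the baseline by $\mu$ times a variable with bounded fourth moment, which preserves (7).

*2 implies 4.* Let $u$ be self-confirming on $Y$. For $t\in Y$, define the game

$$F^{[t]}(x)=F(x)-F(x_t).\tag{13}$$

It has the same $\nu,L$, and its equilibrium is $x_t$. By (2), team $t$ knows the same gradients in $F^{[t]}$ as in $F$. Let $y_i^{[t]}$ be the play in $F^{[t]}$ under exact observations, so that $y_i^{[t]}\to x_t$.

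In the true game, show each $t\in Y$ the observations that it would receive in $F^{[t]}$, and give all other teams exact observations. Team $t$ then plays block $t$ of $y_i^{[t]}$, which tends to $u^{(t)}$. Its error in observing $\tau\in\mathcal V_t\subseteq Y$ is block $\tau$ of $y_i^{[t]}-y_i^{[\tau]}$, which tends to $u^{(\tau)}-u^{(\tau)}=0$. Statement 2 now forces $u^{(t)}=x^{(t),\star}$.

*3 implies 4.* Take a trajectory in the game (13), and a limit point of its states along multiples of a common period of the rules. By continuity, the play from that limit point equals $x_t$ at every iteration. So team $t$ has a state from which it plays $u^{(t)}$ for as long as it observes $u$.

Start every $t\in Y$ in such a state in the true game. Since $Y$ is closed, induction shows that these teams play $u$ forever. Statement 3 forces $u=x^\star$ on $Y$.

*4 implies 1.* Suppose a component $Z$ fails, and apply Lemma 3. Let $Y$ be the closed set of teams reachable from $Z$, including $Z$. Teams in $Y\setminus Z$ see no member of $Z$, so $x^\star$ is a valid picture for them. Then $u$ violates statement 4. Finally, (13) preserves both quadratic games and scalar strategies, which proves the last claim. □

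**Remark 1.** Settling for approximate play does not give robustness. In the quadratic counterexample, $u-x^\star$ and all $x_t-x^\star$ can be multiplied by any common factor. Suppose some rules end within $\epsilon$ of equilibrium in every game under exact observations. The proof that 2 implies 4 then holds them arbitrarily far from equilibrium, using errors whose limit superior on each link is at most $2\epsilon$.

**Theorem 2** (Stability of m-ATC-ITC)**.** *Consider recursion (5) under Assumptions 1–3.*

1. *If the inter-team graph is hierarchical, the error $\mathrm{col}\{\boldsymbol x_{k,i}-x^\star\}$ is moment-stable in every game.*
2. *Otherwise, there is a quadratic game with the following property. For all admissible combination matrices and affine local models, and all small enough $\mu$, the mean error grows exponentially from almost every initial state.*

*Proof.* *Reduction.* Define $\delta(t,\tau)=\tau$ if $\tau\in\mathcal V_t$, and $\delta(t,\tau)=t$ otherwise. This is the team that computes the version of block $\tau$ used by team $t$.

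For each $\tau$, step (5b) multiplies the vectors $\boldsymbol\psi^{(\tau)}$ by a row-stochastic matrix. As a Markov chain, this matrix has one closed aperiodic class for each team with $\delta(t,\tau)=t$. All other agents are transient and are absorbed in team $\tau$. Hence the full combination matrix $\mathcal P$ satisfies $\mathcal P^n\to\Pi$ for a projector $\Pi$, and $B=\mathcal P-\Pi$ has spectral radius below one.

For a network state $X$, the projection $\Pi X$ gives all agents of team $t$ the vector $z_t$ with blocks

$$z_t^{(\tau)}=\sum_{\ell\in\mathcal N^{(s)}}p_\ell^{(s)}x_\ell^{(\tau)},\qquad s=\delta(t,\tau).$$

The errors $e_t=z_t-x^\star$ lie in the space $E=\{e:e_t^{(\tau)}=e_{\delta(t,\tau)}^{(\tau)}\text{ for all }t,\tau\}$. On $E$ define

$$\Psi(e)_t^{(\tau)}=F^{(\tau)}(z_{\delta(t,\tau)}).\tag{14}$$

Put $w=X-\Pi X$. Multiplying the recursion by $\Pi$ and by $I-\Pi$ gives (10). Indeed, by (6) and Lipschitz continuity, the averaged local gradients differ from (14) by $O(\|w\|)$. The noise conditions follow from Assumption 2 and the linear growth of the local models.

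*Part 1.* By Lemma 2, it suffices to show that (14) is dissipative. For each merge $(a,b)$ in Definition 3, in order, choose $s\in a$ and $t\in b$, and list $d=z_s-z_t$. End the list with $z_1-x^\star$. As before, these maps have trivial common kernel, and pictures in an earlier cluster differ by at most $\rho$.

Fix a merge and a block $\tau$, and put $s'=\delta(s,\tau)$ and $t'=\delta(t,\tau)$. If $\tau\notin a\cup b$, the module property gives $(s',t')=(\tau,\tau)$ or $(s,t)$. If $\tau\in a$, then $s'\in a$ and $t'\in\{t,\tau\}$, and symmetrically for $\tau\in b$. So only two cases occur.

- The teams $s',t'$ lie in the same earlier cluster. Then $\|d^{(\tau)}\|\le\rho$ and $\|\Psi_s^{(\tau)}-\Psi_t^{(\tau)}\|\le L\rho$.
- We have $s'\in a$ and $t'\in b$. Then $\Psi_s^{(\tau)}-\Psi_t^{(\tau)}$ is within $2L\rho$ of $F^{(\tau)}(z_s)-F^{(\tau)}(z_t)$.

In both cases, the contributions of block $\tau$ to $\langle d,\Psi_s-\Psi_t\rangle$ and to $\langle d,F(z_s)-F(z_t)\rangle$ differ by at most $2L\rho\|d\|$. Thus

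$$\langle d,\Psi_s-\Psi_t\rangle\ge\nu\|d\|^2-2TL\rho\|d\|.$$

For the last entry, $\Psi_1=F(z_1)+O(\rho)$, which also gives (9). Lemma 1 applies.

*Part 2.* Put $\mathcal K_t=\{t\}\cup([T]\setminus\mathcal V_t)$, and run the test with $Z=[T]$. We claim that the teams of each cluster $a$ form a module, and that

$$\mathcal V_a=(a\setminus\{\star\})\cup O_a,\qquad\mathcal K_a=[T]\setminus O_a.$$

Here $O_a$ is the set of outside teams that they see, and it is empty if $\star\in a$. The claim holds for singletons. It survives a merge, because (3) says that each team outside $a\cup b$ belongs to both of $O_a,O_b$ or to neither.

If $[T]$ passed, the cluster of $\star$ would therefore contain every team. Deleting $\star$ from the run would show that the graph is hierarchical. So $[T]$ fails.

Take the quadratic game of Lemma 3. Its pictures give a nonzero $e\in E$ with $\Psi(e)=0$. Replace $F(x)$ by $F(x)-\gamma(x-x^\star)$, where $0<\gamma<\nu$. This is again a quadratic game, and its linear map $\Psi$ has eigenvalue $-\gamma$.

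With affine local models, the mean of $(\boldsymbol e_i,\boldsymbol w_i)$ obeys an affine recursion with matrix

$$\mathcal B_\mu=\begin{bmatrix}I-\mu\Psi&O(\mu)\\O(\mu)&B+O(\mu)\end{bmatrix}.$$

As $\mu\to0$, locally uniformly in $\zeta\in\mathbb C$,

$$\mu^{-\dim E}\det\big((1+\mu\zeta)I-\mathcal B_\mu\big)\to\det(\zeta I+\Psi)\det(I-B).$$

By Hurwitz's theorem, $\mathcal B_\mu$ has an eigenvalue $1+\mu\gamma+o(\mu)$, whose modulus exceeds one. Projecting on a left eigenvector shows exponential growth from every initial state outside a proper affine subspace. □

**Corollary 1** (One source of information per opponent)**.** *Suppose each team knows exactly itself and the teams that it does not see. Then the statements of Theorem 1 hold if and only if the inter-team graph is hierarchical. An undirected graph is hierarchical if and only if it is a cograph, that is, it has no induced path on four vertices.*

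*Proof.* On a hierarchical graph, the iteration $e\leftarrow e-\mu\Psi(e)$ with (14) defines regular rules: team $t$ stores the blocks it knows and reads the others. They converge by (8), which gives statement 3. On any other graph, $[T]$ fails the test, as shown above. Lemma 3 then contradicts statement 4.

By Seinsche's theorem [16], every induced subgraph of a cograph with at least two vertices splits into two nonempty parts joined by all possible edges or by none. Splitting recursively produces the required modules. Conversely, being hierarchical passes to induced subgraphs, and the four-vertex path has no two-element module. □

**Remark 2.** The obstruction disappears under the diagonal dominance conditions [1, Eqns. (8)–(10)]. In that case, with the constants of [1] and for $\delta(t,\tau)=t$,

$$\langle e_t^{(\tau)},\Psi_t^{(\tau)}\rangle\ge\varepsilon^{(\tau)}\|e_t^{(\tau)}\|^2-\sum_{\tau'\ne\tau}\delta^{(\tau\tau')}\|e_t^{(\tau)}\|\,\|e_{\delta(t,\tau')}^{(\tau')}\|.$$

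The coefficients form a strictly row-dominant M-matrix $\Gamma$. Such a matrix admits a positive diagonal $\Lambda$ with $\Lambda\Gamma+\Gamma^{\mathsf T}\Lambda\succ0$ [17, Ch. 6]. Hence $\Psi$ is dissipative, and under Assumptions 1–3 the bounds (7) hold on every inter-team graph.

## 4. EXAMPLES

**A path of four teams.** Connect four teams with scalar strategies by the undirected path $1-2-3-4$. Let each know itself and the teams that it does not see. All of them minimize the same cost $\frac12x^{\mathsf T}Hx$, where

$$H=\begin{bmatrix}4&-2&0&2\\-2&2&-1&0\\0&-1&2&-2\\2&0&-2&4\end{bmatrix}.$$

The eigenvalues are $(7\pm\sqrt{41})/2$ and $(5\pm\sqrt{17})/2$. All exceed $1/4$, so $x^\star=0$. Yet $u=(1,2,2,1)$ is self-confirming:

| Team | Sees | Knows | Picture $x_t$ | $Hx_t$ |
|---|---|---|---|---|
| 1 | 1, 2 | 1, 3, 4 | $(1,2,1,0)$ | $(0,1,0,0)$ |
| 2 | 1, 2, 3 | 2, 4 | $(1,2,2,\tfrac12)$ | $(1,0,1,0)$ |
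| 3 | 2, 3, 4 | 1, 3 | $(\tfrac12,2,2,1)$ | $(0,1,0,1)$ |
| 4 | 3, 4 | 1, 2, 4 | $(0,1,2,1)$ | $(0,0,1,0)$ |

With $H-\frac14I$ in place of $H$, the proof of Theorem 2 shows that m-ATC-ITC with affine local models diverges for all small step-sizes. Deleting the link $2-3$ gives a cograph and restores stability. So does adding the link $1-4$. The failure thus needs no conflict of interest, and stability is not monotone in the set of links.

**Two and three teams.** Every graph on two teams is hierarchical. The directed cycle on three teams is not.

**No local knowledge.** If $\mathcal K_t=\{t\}$ for all $t$, only teams that see everybody can merge. The first cluster to merge with $\star$ must also contain its whole component. Hence the statements of Theorem 1 hold only on the complete graph.

**One informed team.** Suppose one team sees and knows all others and is seen by them. It merges with $\star$ at once, and the test is passed. So $3(T-1)$ relations of seeing or knowing can suffice, compared with the $2T(T-1)$ used in [1].

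## 5. CONCLUSIONS

For teams without messages or payoff feedback, the merging test decides exactly when all strongly monotone Lipschitz games can be learned under vanishing observation errors. With unbiased models of unseen teams, m-ATC-ITC is moment-stable in all such games, under Assumptions 2 and 3, exactly on hierarchical graphs.

Both criteria concern the whole class of games, so a particular game may be learnable on a structure that fails. Residual diffusion needs a common clock, and the constants in our bounds may grow exponentially with $T$. Sharp rates, and the corresponding criterion for games with a prescribed sparsity pattern, remain open.
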